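# Width, Depth and Arity in Hierarchical Rule Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Rule Induction learns logic programs whose invented predicates are arranged in layers, with one predicate per rule template in each layer. We ask whether more layers, if necessary with better templates, can make up for this fixed width. They cannot: for every finite set of templates, of any arity, some monadic program over four input predicates is out of reach at every depth. We then determine the exchange rate. Let $n=m/w$. Simulating $m$ predicates of bounded arity with layers of width $w$ takes arity $\log_2 n+O(1)$ if one layer is recursive, and arity $(1+o(1))\log n/\log\log n$ if depth is unlimited. Both bounds are tight. For $w=1$, they give the cost of removing mutual recursion from constant-free Datalog.

## 1 Introduction

Differentiable methods for inductive logic programming (ILP) search a space of programs described by rule templates. Early systems needed templates chosen for each task (Evans and Grefenstette, 2018; Campero et al., 2018). Hierarchical Rule Induction (HRI), due to Glanois et al. (2021), uses a single small set of templates, called *proto-rules*. Each layer of the model holds one auxiliary predicate per proto-rule, and predicates of the same layer may call each other. The number of layers is left as the only parameter controlling expressivity.

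Without recursion this loses nothing, since a wide layer can be spread over several narrow ones. Mutually recursive predicates, however, must share a layer. Glanois et al. remark, without proof, that the number of predicates per proto-rule therefore matters, and they attribute their failure on the task *Length* to it.

In this paper, we ask whether the restriction can be designed away. *Is there a finite set of proto-rules for which depth alone suffices? If not, how much width can depth and arity replace?*

There is reason to expect a positive answer. Mutual recursion is routinely removed by merging predicates and adding an argument that says which one is meant. But proto-rules such as those of HRI contain neither constants nor negation, so they cannot ensure that two tags differ.

We show that no finite set of proto-rules suffices. Tags can nevertheless be used, and depth determines how well. With one recursive layer, a predicate of arity $r$ can do the work of about $2^r$ predicates. With unlimited depth it can do the work of $r^{(1+o(1))r}$ predicates, and no more.

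**Contributions** (1) A tight trade-off between width, depth and arity (Section 4.1). (2) A monadic task that needs large width or large arity at every depth (Section 4.2). (3) Matching simulations without constants, negation or inequality (Section 4.3). (4) The consequences for the design of proto-rules (Section 4.4). All proofs are in the Appendix.

## 2 Related Work

**Expressivity of templates** Cropper and Tourret (2020) study which meta-rules can be derived from others, and Glanois et al. (2021) characterize the clauses that their proto-rules generate under resolution. Neither analysis limits the number of mutually recursive predicates, which is the resource studied here.

**Merging recursive predicates** The simultaneous induction lemma merges several inductive definitions into one, using distinguishable elements as tags (Moschovakis, 1974; Ebbinghaus and Flum, 1995). A recent compiler from Datalog to SQL also fuses each recursive group into one relation (arXiv:2612.37274). Feder and Vardi (2003) show that inequalities can be removed from Datalog programs whose queries are preserved by homomorphisms. Our upper bounds remove the inequalities needed for tagging while keeping width and arity asymptotically optimal. One step adapts the canonical programs of Feder and Vardi (1998).

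**Hierarchy theorems** Arity hierarchies (Afrati and Cosmadakis, 1989; Grohe, 1996) allow any number of predicates, so they give no lower bound for a monadic query. Hierarchies by the amount of mutual recursion are known for context-free grammars (Gruska, 1969), and by the number of fixed-point variables for the modal $\mu$-calculus (Berwanger et al., 2007). There the competing definitions cannot use higher arity. To our knowledge, the trade-off between the two resources has not been determined before. Our lower bound combines ideas from existential pebble games (Kolaitis and Vardi, 1995), pumping for Datalog (Afrati et al., 1995), and linear-algebraic bounds in extremal set theory (Alon, 1985).

## 3 Background

**Notations** Variables are uppercase, constants are lowercase, and a bar denotes a tuple. We write $[m]=\{1,\dots,m\}$, and $r_Q$ for the arity of a predicate $Q$. By convention $0^0=1$.

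### 3.1 Programs

A *database* is a finite nonempty set of constants with a relation for each of finitely many *input predicates*. The predicates $\mathtt{True}$, $\mathtt{False}$ and $\mathtt{Equal}$ are always available. A *program* is a finite set of definite rules without function symbols or constants. Its head predicates are called *intensional* and are not input predicates. As in HRI, a head variable need not occur in the body.

Equivalently, a program is a system
$$P_i(\bar X)\leftarrow\varphi_i(\bar X),\qquad i\in[m],\tag{1}$$
where each $\varphi_i$ is built from atoms with $\wedge$, $\vee$ and $\exists$. Its value on a database is the least interpretation closed under the rules. The *stage* of a fact is the round of forward chaining in which it first appears. Derived facts are preserved by homomorphisms of databases.

The *dependency graph* has an edge from $P$ to $Q$ if $Q$ occurs in the body of a rule for $P$. A predicate is *recursive* if it lies on a cycle. A *recursive component* is a strongly connected component that contains a cycle.

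The *width* of a program is the largest size of a recursive component, so width at most one means no mutual recursion. Its *arity* is the largest arity of an intensional predicate. A program $\Gamma$ *simulates* $\Pi$ if every intensional predicate of $\Pi$ is also one of $\Gamma$, with the same value on every database.

### 3.2 The Hierarchical Model

We take a *proto-rule* to be any one definition of the form (1) with predicate variables in place of predicate symbols. An overlined predicate variable also accepts a predicate of smaller arity, which ignores the last arguments. HRI uses the following set $\mathcal R_*$:
$$
\begin{array}{llcl}
\mathfrak A_*:&\mathrm H(X)&\leftarrow&(\overline{\mathrm B}_1(X,Y)\wedge\overline{\mathrm B}_2(Y,X))\vee\overline{\mathrm B}_3(X,T)\\
\mathfrak B_*:&\mathrm H(X,Y)&\leftarrow&(\overline{\mathrm B}_1(X,Z)\wedge\overline{\mathrm B}_2(Z,Y))\vee\overline{\mathrm B}_3(X,Y)\\
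\mathfrak C_*:&\mathrm H(X,Y)&\leftarrow&(\overline{\mathrm B}_1(X,Y)\wedge\overline{\mathrm B}_2(Y,X))\vee\overline{\mathrm B}_3(X,Y)\\
\mathfrak I:&\mathrm H(X,Y)&\leftarrow&\overline{\mathrm F}(Y,X).
\end{array}
$$

A model over a finite set $\mathcal R$ of proto-rules has $n_L$ layers, each with $n_W$ auxiliary predicates per proto-rule. Glanois et al. take $n_W=1$. A program is extracted by filling each body slot with an input predicate, or with a predicate of the same or a lower layer. In the *iso-recursive* mode, the only predicate allowed from the same layer is the head itself.

Let $\mathcal H(\mathcal R,n_W)$ be the set of queries defined by extracted programs, over all $n_L$, with inference run to convergence. A recursive component lies within one layer, so these programs have width at most $|\mathcal R|\,n_W$.

## 4 Trading Width for Depth and Arity

### 4.1 Main Result

Let $a\ge1$ and $m\ge w\ge1$. Define $\rho_a(m,w)$ as the least $r$ such that every program with $m$ intensional predicates of arity at most $a$ is simulated by a program of width at most $w$ and arity at most $r$. Define $\rho^1_a(m,w)$ in the same way, but allowing only $w$ recursive predicates in total. Thus $\rho^1_a$ describes one recursive layer, and $\rho_a$ describes unlimited depth.

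**Theorem 4.1.** *Fix $a\geq 1$ and let $n=m/w\to\infty$. Then*
$$\rho_a^1(m,w)=\log_2 n+O(1),\qquad \rho_a(m,w)=(1+o(1))\frac{\log n}{\log\log n}.$$

This follows from the explicit bounds of the next two subsections.

### 4.2 A Task That Needs Width

The benchmarks *Even*, *Fizz* and *Buzz* test divisibility by 2, 3 and 5. We add branching to them. Let $\Pi_m$ have the following rules, for $i\in\mathbb Z_m$:
$$
\begin{aligned}
P_0(X)&\leftarrow Zero(X)\\
P_i(X)&\leftarrow Prev(X,Y)\wedge P_{i-1}(Y)\\
P_i(X)&\leftarrow E_0(X,Y)\wedge P_i(Y)\wedge E_1(X,Y')\wedge P_i(Y').
\end{aligned}\tag{2}
$$
So $P_0(x)$ asks for a finite tree of facts below $x$ in which each branch reaches $Zero$ after a multiple of $m$ steps along $Prev$.

**Theorem 4.2.**

*(i) Every program that defines the predicate $P_0$ of $\Pi_m$ has a recursive component $\mathcal K$ with*
$$\sum_{Q\in\mathcal K}(26\,r_Q)^{r_Q}\ \ge\ m.$$
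*This holds even if rule bodies may contain $\neq$.*

*(ii) There is a program with $m$ unary intensional predicates such that every program simulating it satisfies $\sum_Q2^{r_Q}\ge m$, where the sum is over all recursive predicates.*

Part (i) places no limit on the number of components, the size of the rules, or the arity of non-recursive predicates. Its proof shows that some one component must follow a tree through all $m$ residues. If that component is too small, it treats two residues alike, and exchanging them yields a false conclusion.

### 4.3 Narrow Programs

**Theorem 4.3.** *Let $n=m/w$.*

*(i) $\rho^1_a(m,w)\le a+1+\lceil\log_2(an)\rceil$.*

*(ii) For every integer $q\ge2$,*
$$\rho_a(m,w)\le q+\max\{\,a+\lceil\log_q n\rceil,\ 2a+\lceil\log_2(aq^a)\rceil\,\}.$$

For (i), consider unary predicates. To store $P_i(x)$, we write $i$ in binary, using $x$ and an arbitrary constant $y$ as the two digits. To read it back, we use a $y$ already known to satisfy $P_i$. If $x\ne y$, the code is unambiguous. If $x=y$, then $P_i(x)$ holds anyway.

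For (ii), we write $i$ in base $q$, using $q$ parameters as digits. This never loses a true answer, and it is exact when the parameters are distinct. Further layers then remove the parameters one at a time. The key point is that a false answer can be accepted for only a few values of the last parameter, and small databases can be handled separately.

### 4.4 Consequences for Proto-Rules

**Corollary 4.4.**

*(i) For every finite $\mathcal R$ and every $n_W$, some monadic query defined by a single, sufficiently wide layer over $\mathcal R_*$ is not in $\mathcal H(\mathcal R,n_W)$.*

*(ii) There is a constant $C$ such that $\mathcal H(\mathcal R_*,n_W)\subsetneq\mathcal H(\mathcal R_*,Cn_W)$ for all $n_W$.*

*(iii) The least $r$ for which some finite $\mathcal R$ with heads of arity at most $r$ satisfies $\mathcal H(\mathcal R,1)\supseteq\mathcal H(\mathcal R_*,n_W)$ is $(1+o(1))\log n_W/\log\log n_W$. The iso-recursive mode attains this bound.*

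Glanois et al. list negation among possible extensions of HRI. Inequality and negation affect our question very differently.

**Proposition 4.5.** *If the simulating program may use $\ne$, the optimal arity is $(1+o(1))\log n/\log\log n$, both with one recursive layer and with unlimited depth. If it may use arbitrary first-order formulas over the input predicates, one recursive predicate of arity $2a$ suffices for every $m$.*

For saving arity, unlimited depth is therefore asymptotically worth as much as inequality.

## 5 Conclusion

Depth cannot replace width in hierarchical rule induction, whatever finite set of proto-rules is used. It raises the capacity of an $r$-ary predicate from about $2^r$ to $r^{(1+o(1))r}$. A negation-free, constant-free model meant to cover all monadic programs must therefore let its width or its arity grow.

These results concern programs that are correct on all databases. They do not address training, or tasks such as *Length* restricted to well-formed lists. The simulating programs are large, and we have not optimized the constants. In particular, we have not shown that every single increment of $n_W$ enlarges $\mathcal H(\mathcal R_*,n_W)$.

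## References

- F. Afrati and S. Cosmadakis (1989). Expressiveness of restricted recursive queries. *STOC*.
- F. Afrati, S. Cosmadakis and M. Yannakakis (1995). On Datalog vs. polynomial time. *JCSS* 51.
- N. Alon (1985). An extremal problem for sets with applications to graph theory. *J. Combin. Theory A* 40.
- D. Berwanger, E. Grädel and G. Lenzi (2007). The variable hierarchy of the $\mu$-calculus is strict. *Theory Comput. Syst.* 40.
- A. Campero et al. (2018). Logical rule induction and theory learning using neural theorem proving. arXiv:1809.02193.
- A. Cropper and S. Tourret (2020). Logical reduction of metarules. *Machine Learning* 109.
- H.-D. Ebbinghaus and J. Flum (1995). *Finite Model Theory*. Springer.
- *Efficient Datalog Processing in Recursive SQL* (2026). arXiv:2612.37274.
- R. Evans and E. Grefenstette (2018). Learning explanatory rules from noisy data. *JAIR* 61.
- T. Feder and M. Vardi (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28.
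- T. Feder and M. Vardi (2003). Homomorphism closed vs. existential positive. *LICS*.
- C. Glanois, X. Feng, Z. Jiang, P. Weng, M. Zimmer, D. Li and W. Liu (2021). Neuro-symbolic hierarchical rule induction. arXiv:2112.13418.
- M. Grohe (1996). Arity hierarchies. *Ann. Pure Appl. Logic* 82.
- J. Gruska (1969). Some classifications of context-free languages. *Information and Control* 14.
- Ph. Kolaitis and M. Vardi (1995). On the expressive power of Datalog: tools and a case study. *JCSS* 51.
- Y. Moschovakis (1974). *Elementary Induction on Abstract Structures*. North-Holland.

# Appendix

## A Lower Bounds

### A.1 Proof of Theorem 4.2(i)

Let $\Gamma$ be a program, possibly with $\ne$, in which a predicate $G$ defines the query $P_0$. Let $v\ge1$ bound the number of variables in a rule of $\Gamma$, and put $g=v+2$.

**The trees** Let $\mathcal T_h$ be the following tree, with its root at height $h$.

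- The leaves have height 0 and satisfy $Zero$.
- A node whose height is a positive multiple of $g$ has one child, reached by $Prev$.
- Every other inner node has two children, reached by $E_0$ and $E_1$.

The *type* of a node $u$ is $\tau(u)=\lfloor \mathrm{height}(u)/g\rfloor \bmod m$. By induction on height, $u$ satisfies $P_{\tau(u)}$. Hence $\Gamma$ derives $G$ at every node of type 0.

**The negative database** The database $\mathcal B$ has $v$ *blank* constants. For each *residue* $i\in\mathbb Z_m$ and *direction* $\delta\in\{0,1\}$, it also has $v$ *marked* constants with that residue and direction. Its facts are:

- $Zero(x)$, unless $x$ has residue 0;
- $Prev(x,y)$, unless $x$ has some residue $i$ and $y$ does not have residue $i-1$;
- $E_\delta(x,y)$, unless $x$ has direction $\delta$ and some residue $i$, and $y$ does not have residue $i$.

Interpret each $P_i$ as the set of all constants that do not have residue $i$. This interpretation is closed under (2). Hence $\Gamma$ derives $G$ at no constant of residue 0.

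**Labellings** A *labelling* is an injective map $\lambda:\mathcal S\to\mathcal B$, where $\mathcal S$ is a set of at most $v$ nodes of one tree. A node of $\mathcal S$ inherits from its image the property of being blank or marked, and its residue and direction.

The *offset* of a marked node is its residue minus its type. The node is *active* if its offset is 0. Thus the label of an active node denies a fact that holds at that node. A node is *free* if its subtree, itself included, avoids $\mathcal S$.

A *trail* of a marked inner node $u$ is a downward path $u=u_0,\dots,u_\ell$ with $\ell\ge1$ such that:

- if $u$ has two children, then $u_1$ is the child in the direction of $u$;
- $u_1,\dots,u_{\ell-1}\notin\mathcal S$;
- $u_\ell$ is free, or is marked with the same offset as $u$.

For $H\ge1$, a labelling is *$H$-admissible* if every marked inner node has a trail and every active node has height at least $H$.

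**Claim 1.** *An $H$-admissible labelling preserves all input atoms, equalities and inequalities on its domain. Its restrictions are $H$-admissible.*

*Proof.* A leaf has type 0 and is not active, so its image does not have residue 0. Thus $Zero$ is preserved.

Let $u,u'\in\mathcal S$ with $u$ marked. Suppose that $Prev(u,u')$ holds, or that $E_\delta(u,u')$ holds with $\delta$ the direction of $u$. Then a trail of $u$ must end at $u'$, so $u'$ is marked with the same offset. The residues therefore differ as the types do, which is what $\mathcal B$ requires. All other edges are unconstrained in $\mathcal B$. Inequalities are preserved by injectivity.

For a restriction, start at a retained marked inner node and follow successive trails. Stop at a retained node, a free node, or a discarded leaf, which is now free. The resulting path is a trail. ∎

**Claim 2.** *In an $H$-admissible labelling, every marked inner node has a trail of length at most $g$. Moreover, if $\mathcal S\subseteq\mathcal S'$ and $|\mathcal S'|\le v$, then every $(H+g)$-admissible labelling of $\mathcal S$ extends to an $H$-admissible labelling of $\mathcal S'$.*

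*Proof.* For each marked inner node $u$, take a trail. If it ends at a free node, prolong it to a leaf.

Suppose the resulting path $u_0,\dots,u_\ell$ has $\ell>g$. At most one of $u_1,\dots,u_{g-1}$ has a single child, so at least $v$ of them have a child off the path. The subtrees of these children are disjoint and do not contain $u$, so one of them avoids $\mathcal S'$. Shorten the path so that it ends at the root of that subtree.

Now all paths have length at most $g$. Taking $\mathcal S'=\mathcal S$ proves the first assertion.

If a node outside $\mathcal S$ lies on the path of $u$, then $u$ is its nearest ancestor in $\mathcal S$, so it lies on no other path. Mark each node of $\mathcal S'\setminus\mathcal S$ on the path of $u$ with the offset of $u$. Give it the direction in which the path leaves it, or any direction if it has fewer than two children. Make all other new nodes blank. There are $v$ copies of each label, so the map can be kept injective.

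Cutting the paths at the nodes of $\mathcal S'$ gives all the required trails. Every new active node is at most $g$ levels below an old one. ∎

**A critical component** An *$H$-failure* of an intensional predicate $Q$ consists of

- a fact $Q(\bar u)$ derived by $\Gamma$ on some $\mathcal T_h$, and
- an $H$-admissible labelling $\lambda$ of the set of entries of $\bar u$,

such that $Q(\lambda\bar u)$ is not derived on $\mathcal B$. Its stage is that of $Q(\bar u)$. An $H$-failure is also an $H'$-failure for $1\le H'\le H$.

Call $Q$ *bad* if it has an $H$-failure for every $H$. The predicate $G$ is bad: take a sufficiently high node of type 0 and give it residue 0.

Choose a strongly connected component $\mathcal K$ that contains a bad predicate and depends on no bad predicate outside itself. Choose $H_0$ so that no intensional predicate outside $\mathcal K$ on which $\mathcal K$ depends has an $H_0$-failure.

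**Claim 3.** *Let $H\ge H_0$, and let $Q(\bar u)$ be derived on a tree, with $Q\in\mathcal K$. Suppose that $\mathcal K$ is not recursive, or that no $H$-failure in $\mathcal K$ has smaller stage than $Q(\bar u)$. Then $Q(\mu\bar u)$ is derived on $\mathcal B$ for every $(H+g)$-admissible labelling $\mu$ of the entries of $\bar u$.*

*Proof.* Take a rule instance that derives $Q(\bar u)$ from facts of smaller stage. By Claim 2, extend $\mu$ to an $H$-admissible labelling of all nodes in this instance. By Claim 1, its restriction to each body atom is $H$-admissible.

Every body atom is then mapped to a true atom of $\mathcal B$. This follows from Claim 1 for input atoms, equalities and inequalities. It follows from the choice of $H_0$ for intensional predicates outside $\mathcal K$, and from the hypothesis for predicates in $\mathcal K$. So the same rule derives $Q(\mu\bar u)$. ∎

If $\mathcal K$ were not recursive, Claim 3 would exclude all $(H_0+g)$-failures in $\mathcal K$. So $\mathcal K$ is recursive.

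For each $i\in\mathbb Z_m$, choose a multiple $H_i\ge H_0$ of $g$ with $H_i/g\equiv i \pmod m$. All nodes with height in $[H_i,H_i+g)$ have type $i$. Let $(Q_i(\bar u^i),\lambda_i)$ be an $H_i$-failure in $\mathcal K$ of least stage. For each of its marked inner nodes, fix a trail of length at most $g$. The types at the two ends of such a trail differ by 0 or 1.

Call an active node of $\lambda_i$ *near* if its height is below $H_i+g$, and *far* otherwise. A near node has type $i$ and residue $i$.

**Shapes** The *shape* of $i$ records $Q_i$ and, for each argument position $k$, one of the following.

1. If $u^i_k$ occurs at an earlier position: the first such position.
2. Otherwise, if $u^i_k$ is blank: that fact.
3. Otherwise, three items:
   - its direction;
   - whether it is inactive, near or far;
   - the first position of the endpoint of its trail, together with the type difference. This item is "none" if $u^i_k$ is a leaf or its trail ends at a free node.

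For arity $r$, each position has at most $(r-1)+1+2\cdot3\cdot(2r-1)\le13r$ possibilities.

**Claim 4.** *A shape whose predicate $Q$ has arity $r$ is shared by at most $2^r$ residues.*

*Proof.* Suppose that more residues share it. Let $\mathcal I$ be the set of positions that the shape records as inactive. Let $c^j_k$ be the residue of $\lambda_j(u^j_k)$. Represent residues and types by the integers $0,\dots,m-1$, and consider the real matrix
$$M_{ij}=\prod_{k\in\mathcal I}\big(c^j_k-\tau(u^i_k)\big),$$
indexed by the residues sharing the shape.

Expanding the product writes $M$ as a sum of $2^{|\mathcal I|}\le2^r$ matrices of rank at most one. The diagonal entries are nonzero, because the positions in $\mathcal I$ are inactive. Since $M$ has more than $2^r$ rows, it is not diagonal. Fix $i\ne j$ with $M_{ij}\ne0$.

Define $\mu(u^i_k)=\lambda_j(u^j_k)$ for all $k$. The two tuples have the same equality pattern, so $\mu$ is a labelling. It has the same marked nodes and directions as $\lambda_i$.

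The trails fixed for $\lambda_i$ remain trails for $\mu$. This is clear for those that end at a free node. Suppose one runs from $u^i_k$ to $u^i_{k'}$. Since the shapes agree, $\lambda_j$ has a trail from $u^j_k$ to $u^j_{k'}$, and in $\mathbb Z_m$,
$$c^j_k-c^j_{k'}=\tau(u^j_k)-\tau(u^j_{k'})=\tau(u^i_k)-\tau(u^i_{k'}).$$
So the two ends have the same offset under $\mu$.

The nodes at positions in $\mathcal I$ are inactive under $\mu$, because $M_{ij}\ne0$. The nodes at near positions have type $i$ and now have residue $j$, so they are inactive too. Only nodes at far positions can be active. Hence $\mu$ is $(H_i+g)$-admissible.

By Claim 3, $Q(\mu\bar u^i)$ is derived on $\mathcal B$. But $\mu\bar u^i=\lambda_j\bar u^j$, and $(Q(\bar u^j),\lambda_j)$ is a failure. This is a contradiction. ∎

Summing over all shapes gives $m\le\sum_{Q\in\mathcal K}2^{r_Q}(13r_Q)^{r_Q}$, which proves Theorem 4.2(i). ∎

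### A.2 Proof of Theorem 4.2(ii)

Take the following rules for $i\in[m]$, where $Z_i$ and $F_i$ are input predicates:
$$P_i(X)\leftarrow Z_i(X),\qquad P_i(X)\leftarrow F_i(X,Y)\wedge P_i(Y).$$
Suppose that $\Gamma$ simulates them with $\sum_Q2^{r_Q}<m$. Unfold the non-recursive predicates of $\Gamma$. Each $P_i$ is then a finite union of conjunctive queries over input and recursive predicates. Let $v$ bound the number of variables in each of these queries.

Let $\mathcal D$ consist of $m$ disjoint paths with $v+1$ nodes each. Path $i$ has $F_i$-edges, and its last node satisfies $Z_i$.

Let $Q$ be recursive and $\mathcal J$ a set of its positions. Say that $i$ *realizes* $(Q,\mathcal J)$ if $\mathcal J=\{k:u_k\in\mathcal W\}$ for some fact $Q(\bar u)$ derived on $\mathcal D$ and some subset $\mathcal W$ of path $i$. For each realized pair, reserve one index that realizes it. Some index $i$ is not reserved.

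Let $\mathcal N$ have constants $0,1$, with $Z_i=\{1\}$, $F_i=\{(0,0),(1,1)\}$, and all other $Z_j,F_j$ full. Then $P_i(0)$ is false on $\mathcal N$.

Let $h_{\mathcal W}$ send $\mathcal W$ to 0 and all other nodes to 1. If $\mathcal W$ lies in a path other than path $i$, then $h_{\mathcal W}$ is a homomorphism $\mathcal D\to\mathcal N$. Apply this to the reserved indices. For every realized pair $(Q,\mathcal J)$, it shows that $\Gamma$ derives on $\mathcal N$ the $Q$-fact that has 0 exactly at the positions in $\mathcal J$.

Now take a match of one of the conjunctive queries that witnesses $P_i$ at the first node of path $i$. The match omits some later node of that path. Let $\mathcal W$ consist of the nodes before the omitted one.

Then $h_{\mathcal W}$ preserves the input atoms of the match. It also preserves the recursive atoms, since each of them determines a realized pair. So $\Gamma$ derives $P_i(0)$ on $\mathcal N$, a contradiction. ∎

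## B Upper Bounds

Let $\Pi$ be the system (1). By adding unused arguments, assume that every $P_i$ has arity exactly $a$. We write $P_i^{\mathcal D}$ for its value under $\Pi$ on a database $\mathcal D$. For formulas or relations $\psi=(\psi_1,\dots,\psi_m)$, let $\varphi_i[\psi]$ be $\varphi_i$ with each $P_j$ replaced by $\psi_j$. We repeatedly use that, on any $\mathcal D$,
$$\varphi_i[\psi]\subseteq\psi_i\ \text{ for all } i\quad\Longrightarrow\quad P_i^{\mathcal D}\subseteq\psi_i\ \text{ for all } i.\tag{3}$$

### B.1 Proof of Theorem 4.3(i)

**Codes** Let $\ell=\lceil\log_2(an)\rceil$. Assign distinct codes $(s,c)\in[w]\times\{0,1\}^\ell$ to the pairs $(i,k)\in[m]\times[a]$. For the pair with code $(s,c)$, define the atom
$$A_{ik}(\bar X,Y):=R_s\big(\bar X^{(k)},\,Y,\,c[X_k,Y]\big).$$
Here $\bar X^{(k)}$ is $\bar X$ with $X_k$ moved to the front, and $c[X_k,Y]$ is $c$ with 0 replaced by $X_k$ and 1 by $Y$. The predicates $R_1,\dots,R_w$ have arity $a+1+\ell$.

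The two digits are visible at positions 1 and $a+1$. Hence, for ground atoms,
$$A_{ik}(\bar x,y)=A_{i'k'}(\bar x',y')\ \text{ and }\ x_k\ne y\quad\Longrightarrow\quad(i,k,\bar x)=(i',k',\bar x').\tag{4}$$

**The program** Define formulas over the input predicates and $R_1,\dots,R_w$ by $\beta_i^0=\mathtt{False}$ and
$$\gamma_i^j(\bar X)=\exists\bar Y\Big(\beta^j_i(\bar Y)\wedge\bigwedge_{k\in[a]}A_{ik}(\bar X,Y_k)\Big),\qquad\beta_i^{j+1}=\varphi_i[\gamma^j].$$
These are abbreviations, not new predicates. The new program has, for all $i$ and $k$, the rules
$$A_{ik}(\bar X,Y)\leftarrow\beta_i^{m+1}(\bar X),\qquad P_i(\bar X)\leftarrow\beta_i^{m+1}(\bar X).$$
Only $R_1,\dots,R_w$ can be recursive.

**Soundness** Interpret $R_1,\dots,R_w$ by the set of all atoms $A_{ik}(\bar x,y)$ with $\bar x\in P_i^{\mathcal D}$. We show by induction on $j$ that $\beta_i^j\subseteq P_i^{\mathcal D}$ for all $i$.

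Assume this for $j$, and let $\bar x$ satisfy $\gamma^j_i$ with witness $\bar y$. Then $\bar y\in P_i^{\mathcal D}$. Either $\bar x=\bar y$, or $x_k\ne y_k$ for some $k$ and (4) applies. In both cases $\bar x\in P_i^{\mathcal D}$. So $\gamma_i^j\subseteq P_i^{\mathcal D}$ for all $i$, and therefore $\beta_i^{j+1}\subseteq P_i^{\mathcal D}$.

This interpretation, together with the relations $P_i^{\mathcal D}$, is thus closed under the new rules. So the new program derives no false $P_i$-fact.

**Completeness** Now evaluate all formulas in the least model of the new program. By monotonicity, $\beta_i^j\subseteq\beta_i^{j+1}$. So the sets $\mathcal I_j=\{i:\beta_i^j\ne\emptyset\}$ increase with $j$, and $\mathcal I_j=\mathcal I_{j+1}$ for some $j\le m$.

If $i\notin\mathcal I_j$, then $\beta_i^{j+1}$ is empty. If $i\in\mathcal I_j$, then a witness $\bar y$ exists, and the rules give $\beta_i^{j+1}\subseteq\beta_i^{m+1}\subseteq\gamma_i^j$. In both cases $\beta_i^{j+1}\subseteq\gamma_i^j$. Hence
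$$\varphi_i[\beta^{j+1}]\subseteq\varphi_i[\gamma^j]=\beta_i^{j+1}\quad\text{for all } i.$$
By (3), $P_i^{\mathcal D}\subseteq\beta_i^{j+1}\subseteq\beta_i^{m+1}$. ∎

### B.2 Proof of Theorem 4.3(ii)

It suffices to define $P_1$, since the other predicates can be treated by disjoint copies of the construction.

**Lemma B.1.** *There is a program of width at most one and arity at most $a+1+\lceil\log_2(aq^a)\rceil$, with a predicate $S$, such that $P_1^{\mathcal D}\subseteq S$ on every database $\mathcal D$, with equality whenever $\mathcal D$ has at most $q$ constants.*

*Proof.* Fix a database $\mathcal N$ with at most $q$ constants. For each $\bar b\in\mathcal N^a$, introduce an $a$-ary predicate $Q_{\bar b}$. Put
$$\psi_i(\bar X)=\bigwedge_{\bar b\notin P_i^{\mathcal N}}Q_{\bar b}(\bar X),$$
and take the rules $Q_{\bar b}(\bar X)\leftarrow\varphi_i[\psi](\bar X)$ for all $i$ and all $\bar b\notin P_i^{\mathcal N}$.

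On every $\mathcal D$, these rules give $\varphi_i[\psi]\subseteq\psi_i$, so $P_i^{\mathcal D}\subseteq\psi_i$ by (3).

On $\mathcal N$, the interpretation $Q_{\bar b}=\mathcal N^a\setminus\{\bar b\}$ makes $\psi_i=P_i^{\mathcal N}$, and is therefore closed under the rules. So $\psi_i=P_i^{\mathcal N}$ also holds in the least model on $\mathcal N$.

This program has at most $q^a$ intensional predicates. Apply Theorem 4.3(i) to it with $w=1$. Do this, with disjoint predicate names, for each of the finitely many $\mathcal N$ up to isomorphism. Let $S$ be the conjunction of the resulting formulas $\psi_1$. ∎

We now construct predicates $\Phi_j(\bar X,Z_1,\dots,Z_j)$, for $j=q,q-1,\dots,1$, with two properties on every $\mathcal D$:

- $(\mathrm C_j)$ If $\bar x\in P_1^{\mathcal D}$, then $\Phi_j(\bar x,\bar z)$ holds for all $\bar z$.
- $(\mathrm S_j)$ If $\Phi_j(\bar x,\bar z)$ holds with $z_1,\dots,z_j$ pairwise distinct, then $\bar x\in P_1^{\mathcal D}$.

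The rule $P_1(\bar X)\leftarrow\Phi_1(\bar X,X_1)$ then completes the program.

**The case $j=q$** Let $\ell=\lceil\log_qn\rceil$. Assign distinct codes $(s,c)\in[w]\times[q]^\ell$ to the indices $i\in[m]$. For the index with code $(s,c)$, define the atom
$$T_i(\bar X,\bar Z):=R_s(\bar X,\,Z_1,\dots,Z_q,\,Z_{c_1},\dots,Z_{c_\ell}).$$
Take the rules
$$T_i(\bar X,\bar Z)\leftarrow\varphi_i[T(\cdot,\bar Z)](\bar X),\qquad \Phi_q(\bar X,\bar Z)\leftarrow T_1(\bar X,\bar Z).$$

For each $\bar z$, (3) gives $P_i^{\mathcal D}\subseteq T_i(\cdot,\bar z)$, which proves $(\mathrm C_q)$. The rules never change $\bar z$. If its entries are distinct, atoms $T_i(\bar x,\bar z)$ with different $i$ are distinct, so the rules for this $\bar z$ form a renamed copy of $\Pi$. This proves $(\mathrm S_q)$.

This part has width at most $w$ and arity $a+q+\ell$.

**From $j+1$ to $j$** Take a fresh copy of the program of Lemma B.1, and modify it in two ways.

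- Append new variables $\bar X,Z_1,\dots,Z_j$ to every intensional atom.
- For each original variable $Y$ of a rule, add the body atom $\Phi_{j+1}(\bar X,\bar Z,Y)$.

For fixed $\bar x$ and $\bar z$, the copy evaluates $S$ on the subdatabase induced by
$$\mathcal U=\{y:\Phi_{j+1}(\bar x,\bar z,y)\},$$
and it derives nothing if $\mathcal U$ is empty. Add the rule $\Phi_j(\bar X,\bar Z)\leftarrow S(\bar X,\bar X,\bar Z)$.

Suppose $\bar x\in P_1^{\mathcal D}$. By $(\mathrm C_{j+1})$, the set $\mathcal U$ contains all constants, so Lemma B.1 gives $(\mathrm C_j)$.

Suppose instead that $\bar x\notin P_1^{\mathcal D}$ and that $z_1,\dots,z_j$ are distinct. By $(\mathrm S_{j+1})$, we have $\mathcal U\subseteq\{z_1,\dots,z_j\}$. On this small subdatabase, $S$ equals $P_1$, whose value there is contained in $P_1^{\mathcal D}$. So $\Phi_j(\bar x,\bar z)$ fails, which proves $(\mathrm S_j)$.

Since $\Phi_{j+1}$ does not depend on the copy, the new recursive components have size one. Since $j\le q-1$, the new predicates have arity at most $2a+q+\lceil\log_2(aq^a)\rceil$. ∎

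## C Remaining Proofs

**Proof of Theorem 4.1** Theorem 4.2(ii) gives $\rho^1_a\ge\log_2n$, and Theorem 4.3(i) matches this up to an additive constant.

By Theorem 4.2(i), $r=\rho_a$ satisfies $(26r)^r\ge n$. Hence $r\ge(1-o(1))\log n/\log\log n$.

For the upper bound, apply Theorem 4.3(ii) with $q=\lceil\log n/(\log\log n)^2\rceil$. Then $\log q=(1-o(1))\log\log n$, and all terms other than $\log_qn$ are $o(\log n/\log\log n)$. ∎

**Proof of Corollary 4.4** One layer over $\mathcal R_*$ with $n_W=4m$ simulates $\Pi_m$. For $i\in\mathbb Z_m$ and $\delta\in\{0,1\}$, use
$$
\begin{aligned}
A_i^\delta(X)&\leftarrow(E_\delta(X,Y)\wedge P_i(Y))\vee\mathtt{False}\\
J_i(X,Y)&\leftarrow A_i^1(Y)\\
C_i(X)&\leftarrow(A_i^0(X)\wedge J_i(Y,X))\vee O_i(X)\\
P_i(X)&\leftarrow(Prev(X,Y)\wedge P_{i-1}(Y))\vee C_i(X),
\end{aligned}
$$
where $O_0=Zero$ and $O_i=\mathtt{False}$ for $i\ne0$. The second line instantiates $\mathfrak I$, and the others instantiate $\mathfrak A_*$.

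Suppose the heads of $\mathcal R$ have arity at most $r$. By Theorem 4.2(i), the query $P_0$ is not in $\mathcal H(\mathcal R,n_W)$ once $m>|\mathcal R|\,n_W(26r)^r$. This proves (i). Taking $\mathcal R=\mathcal R_*$ and $m=4\cdot52^2n_W+1$ proves (ii).

In (iii), the comparison is made in the iso-recursive mode, so that $\mathcal H(\mathcal R,1)$ there consists of queries of width one. This restriction is needed for the lower bound: with full recursivity, a large $\mathcal R$ supplies width by itself, and Theorem 4.2(i) gives only $|\mathcal R|(26r)^r\ge\lfloor n_W/4\rfloor$. In the iso-recursive mode it gives $(26r)^r\ge\lfloor n_W/4\rfloor$, which is the stated lower bound.

For the upper bound in (iii), view a layer over $\mathcal R_*$ as a program with $4n_W$ predicates of arity at most 2, whose inputs are the predicates below it. Up to renaming, there are finitely many such programs. By Theorem 4.1, each has a simulation of width one and the stated arity.

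Let $\mathcal R$ consist of the definitions of all predicates in these simulations, with predicate symbols replaced by predicate variables. Replace each layer by its simulation, giving each new predicate its own layer in dependency order. The resulting model is iso-recursive. ∎

**Proof of Proposition 4.5** The lower bound with $\ne$ is Theorem 4.2(i). For the upper bound, take the rules for the atoms $T_i$ from Appendix B.2, and add
$$P_i(\bar X)\leftarrow T_i(\bar X,\bar Z)\wedge\bigwedge_{s<t}Z_s\ne Z_t.$$
This is sound, and it is complete on databases with at least $q$ constants. On smaller databases, $\Pi$ converges within $mq^a$ rounds. So it suffices to add the non-recursive rules that unfold $\Pi$ that many times. Choose $q$ as in the proof of Theorem 4.1.

Now allow first-order formulas over the inputs. They define the result of each of the first $m^2$ rounds of forward chaining. If one of these rounds adds nothing, round $m^2$ gives the answer. Otherwise some $P_i$ grows in at least $m$ of them, and its increments are $m$ disjoint nonempty sets of $a$-tuples.

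A finite case distinction thus gives first-order formulas $\theta_1,\dots,\theta_m$ that are all empty in the first case, and disjoint and nonempty in the second. Put $\psi_i(\bar X)=\exists\bar Y\,(\theta_i(\bar Y)\wedge R(\bar X,\bar Y))$, and take the rules
$$R(\bar X,\bar Y)\leftarrow\theta_i(\bar Y)\wedge\varphi_i[\psi](\bar X),\qquad i\in[m].$$
In the second case, the $\psi_i$ follow the forward chaining of $\Pi$ round by round. So in both cases $P_i$ is the union of $\psi_i$ and the result of round $m^2$. The only recursive predicate is $R$, of arity $2a$. ∎
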